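# The Spacing Cost of Unknown Actuation Delays in Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much road a platoon needs when every follower has its own unknown actuation delay. The followers are known strict-feedback nonlinear systems, the delays are constant and lie in known intervals, and the transport state of the delay is not measured. For a platoon starting in steady cruise, with unrestricted commands and a known smooth leader trajectory, we give an explicit necessary and sufficient condition on the initial gaps for collision avoidance. Under this condition, decentralized controllers using sampled positions are safe and tolerate small noise. We then study an emergency stop from speed $V$, with exact measurements, follower accelerations bounded by the leader's deceleration, and a common delay interval of positive width with upper end $\overline D$. The least excess length of a platoon of $N$ followers tends to $2V\overline D$ as $N\to\infty$. This is twice the value for a known delay $\overline D$, however narrow the interval is. For linear vehicles, every linear time-invariant controller, even a centralized one, needs an excess length of order at least $\log^2N$. This order is attained for vehicles of bounded order whose poles lie at the origin or in the open left half-plane.

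**Key words:** delay-adaptive control, safe control, vehicle platooning, fundamental limitations, strict-feedback nonlinear systems

## 1 Introduction

The benefits of platooning come from short gaps, and actuation delays limit how short they can be. Known delays can be compensated so that all followers move together. Unknown delays cannot be compensated until they have been identified, and the platoon must stay safe in the meantime. This paper asks how much space that takes, and whether adaptation saves space that robust linear control cannot.

### 1.1 Safe delay-adaptive control

Predictor feedback compensates known delays [2], and delay-adaptive versions exist for nonlinear plants [3]. Safety under a known delay has been obtained with control barrier functions [6], and a delay estimator is added in [7].

Our starting point is the work of Zhao and Wang [1]. They combine nonovershooting backstepping [5], a finite-time identifier in the spirit of [4], and a safety filter that protects every candidate delay. Their identifier measures the transport state of the delay, and their platoon has two followers with ordered delays. The sequel [8] treats linear plants with further unknown parameters and keeps the transport-state sensor. These designs give sufficient conditions, and do not say which gaps are necessary or how the gaps accumulate along a string.

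The principle that a safe controller may have to act before informative data arrive is studied, in a statistical setting, in [9]. Our lower bounds for general controllers use a deterministic form of that principle.

### 1.2 Limitations in platoon control

The classical limitations concern linear controllers with restricted communication [10–12]. For delayed vehicles, there are headway bounds for particular controller structures [13], and predictor-based designs for known delays [14, 15]. Replaying the leader's motion with a lag [16], and waiting so that all vehicles brake together [17], are established ideas that we use. For a single loop, limits on the delay margin of linear time-invariant (LTI) control are given in [18]. Our lower bounds allow unlimited communication, and their only cause is uncertainty in the delays.

### 1.3 Contributions

All results assume known models, constant delays in known intervals, and no transport-state sensor.

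1) For a known smooth leader trajectory and unrestricted commands, safe platooning reduces exactly to an open-loop problem on a finite horizon. If any centralized controller is safe, so are decentralized sampled controllers that tolerate small noise (Theorem 1).

2) For a platoon in steady cruise we solve that problem, with any number of heterogeneous nonlinear followers and any order of the delays (Theorem 2). For a common interval $[\underline D,\overline D]$ with $\overline D\ge2\underline D$, the $k$-th follower needs the room that a known delay $(2-2^{1-k})\overline D$ would require.

3) For an emergency stop with limited accelerations, exact measurements and a common interval of positive width, the least excess length tends to $2V\overline D$. For a known delay $\overline D$ it is $V\overline D$ (Theorem 3).

4) For the same stop and linear vehicles, every LTI controller needs excess length of order at least $\log^2N$. The order is sharp for vehicles of bounded order with poles at the origin or in the open left half-plane (Theorem 4). Thus adaptation keeps the excess length bounded, and LTI control cannot.

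### 1.4 Organization

Sec. 2 states the problem. Sec. 3 gives the adaptive design, Sec. 4 the minimal spacing, and Sec. 5 the comparison with LTI control. Sec. 6 applies the results to the vehicles of [1], and Sec. 7 concludes.

### 1.5 Notation

We write $t_+=\max\{t,0\}$, $\log^+x=(\log x)_+$ and $\jmath=\sqrt{-1}$. For a vehicle of order $r$, the jet of a function $p$ is $Jp=(p,\dot p,\dots,p^{(r-1)})$. A hat on a signal denotes its Laplace transform in the variable $z$, except that $\hat D$ and $\hat\zeta$ are estimates.

## 2 Problem Formulation

Vehicle $i$ has position $l_i$, and vehicle $0$ is the leader. Follower $i$ must stay more than a distance $d_{oi}$ behind its predecessor. For a reference speed $V$, put
$$s(t)=y_0(t)=Vt+l_0(0)-l_0(t),\qquad y_i(t)=Vt+l_0(0)-l_i(t)-\sum_{k\le i}d_{ok}.$$
Braking increases these coordinates, and $y_i-y_{i-1}$ is the spare gap. Safety means
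$$s(t)<y_1(t)<\dots<y_N(t),\qquad t\ge0. \tag{1}$$

Each follower is a plant of the class in [1]. Omitting the vehicle index, its states are $Y=(\xi_1,\dots,\xi_n)$ and $X=(x_1,\dots,x_m)$, with $n,m\ge1$. Its output is $y=\xi_1$, and
$$\begin{aligned}
\dot\xi_k&=\xi_{k+1}+\psi_k(\xi_1,\dots,\xi_k),\quad k<n, &\quad \dot\xi_n&=\psi_n(Y)+b\,x_1(t-D),\\
\dot x_k&=x_{k+1}+\varphi_k(x_1,\dots,x_k),\quad k<m, &\quad \dot x_m&=\varphi_m(X)+U.
\end{aligned}\tag{2}$$
Here $b\ne0$ and $x_1(t)=0$ for $t<0$. The models may differ between vehicles. The models and initial states are known.

**Assumption 1.** The delay $D_i$ is constant and belongs to a known interval $I_i=[\underline D_i,\overline D_i]$ with $0<\underline D_i\le\overline D_i$.

**Assumption 2.** The functions $\psi_k,\varphi_k$ are smooth, vanish at the origin, and do not depend on the position $\xi_1$.

**Assumption 3.** The function $s$ has continuous bounded derivatives of orders $1,\dots,\max_i(n_i+m_i)$.

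Assumption 3 is used only in Theorems 1 and 2.

A *controller* is any rule that assigns the commands $U_1(t),\dots,U_N(t)$ to the history of $Y_1,\dots,Y_N$ on $[0,t]$. It may use the whole function $s$. Measuring $X_i$ would add nothing, since $X_i$ is determined by past commands. The transport state $bx_1(t-D+Dx)$, $x\in[0,1]$, which is measured in [1], is not available.

**Control objective:** Find a *safe* controller. This means that, for every delay vector in $I_1\times\dots\times I_N$, the commands are measurable and locally bounded, the solution exists for all $t\ge0$, and (1) holds.

The platoon is *cruising* if
$$X_i(0)=0,\qquad Y_i(0)=(G_i,0,\dots,0),\qquad 0<G_1<\dots<G_N.$$
Then $G_k$ is the sum of the first $k$ spare gaps.

## 3 Safe Delay-Adaptive Platoon Controller

### 3.1 Predictor coordinates and blind commands

For one vehicle, put $r=n+m$ and $p(\tau)=y(\tau+D)$. The pair $(Y(\tau+D),X(\tau))$ obeys a strict-feedback system without delay. Successive differentiation of $p$ gives a global triangular change of coordinates to $\zeta=Jp$, in which
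$$p^{(r)}=F(\zeta)+bU. \tag{3}$$
The function $F$ is smooth and independent of $\zeta_1$. Any smooth $p$ with the correct initial jet is produced by solving (3) for $U$, as usual for flat systems [21].

A vehicle with delay $d$ reveals nothing about that delay before time $d$. The commands issued by then govern its motion until time $2d$. This motivates the following definition.

Given bounded commands $W_i$ on $[0,\overline D_i]$, let $y_i^d$ be the response of vehicle $i$ with delay $d$. We call $W_1,\dots,W_N$ *compatible* if every $y_i^d$, $d\in I_i$, exists on $[0,2d]$ and
$$y_i^d(t)>s(t),\qquad 0\le t\le2d, \tag{4}$$
$$y_i^d(t)>y_j^{d'}(t),\qquad j<i,\quad d'\in I_j,\quad 0\le t\le2\min\{d,d'\}. \tag{5}$$

**Lemma 1.** *The commands that a safe controller issues for the delay vector $(\overline D_1,\dots,\overline D_N)$ are compatible.*

*Proof.* Compare this run with the run in which $D_i=d$, $D_j=d'$ and the other delays are unchanged. Put $\ell=\min\{d,d'\}$. Vehicles $i$ and $j$ move freely on $[0,\ell]$ in both runs.

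If the commands agree up to time $t<\ell$, then all measurements agree up to $\min\{\ell,t+\min_k\underline D_k\}$, and hence so do the commands. By induction the commands agree on $[0,\ell]$. In the second run, vehicles $i$ and $j$ therefore follow $y_i^d$ and $y_j^{d'}$ on $[0,2\ell]$, and safety gives (5). Changing only $D_i$ gives existence and (4). ∎

### 3.2 Delay identifier and tracking law

Fix one vehicle and the following data:

- a number $\eta>0$;
- a bounded command $W$ on $[0,\overline D+4\eta]$ whose responses $y^d$ exist on $[0,2d+4\eta]$ for all $d\in I$, and for which $x_1\not\equiv0$ on $[0,\eta]$;
- a reference $q\in C^r$ with bounded derivatives of orders $1,\dots,r$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3\eta]$ and to $1$ on $[4\eta,\infty)$. The *plan* for delay $d$ is
$$\bar y^d(t)=\big(1-\chi(t-2d)\big)y^d(t)+\chi(t-2d)\,q(t). \tag{6}$$

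The controller samples only its own output, at the times $t_k=kh$. A *perturbation of size $\epsilon$* consists of sample errors, errors in the initial state, and additive disturbances in (2), all bounded by a known number $\epsilon\ge0$.

*Identification.* Apply $W$. Call $d\in I$ *consistent* at $t_k$ if $t_k\ge d+2\eta$ and every sample taken in $[0,d+\eta]$ is within $C_0\epsilon$ of $y^d$. Let $t_f$ be the first sampling time at which some $d$ is consistent, and let $\hat D$ be such a $d$. Put $\bar p(\tau)=\bar y^{\hat D}(\tau+\hat D)$.

*Estimation.* At each $t_k\ge t_f$, treat the last $r$ samples as values of $p$ at the times $t_{k-j}-\hat D$, $0\le j<r$. Choose a solution of (3), under the recorded command, that minimizes the largest misfit at these times. Let $\hat\zeta_k$ be its jet at $t_k$. This is a moving-horizon observer in the manner of [22]. In this step $F$ is made globally Lipschitz outside a region specified in Appendix A.

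*Tracking.* Let $\vartheta_k$ be the polynomial of degree less than $2r$ with $J\vartheta_k(t_k)=\hat\zeta_k-J\bar p(t_k)$ and $J\vartheta_k(t_{k+1})=0$. On $[t_k,t_{k+1})$ apply
$$bU=(\bar p+\vartheta_k)^{(r)}-F\big(J(\bar p+\vartheta_k)\big). \tag{7}$$

**Lemma 2.** *For every small enough $h$ there are $C_0,C,\epsilon_0>0$ such that the following holds for all $D\in I$ and all perturbations of size $\epsilon\le\epsilon_0$. We have $t_f\le D+3\eta$ and $|\hat D-D|\le C\epsilon$. The signals $U,X,\xi_2,\dots,\xi_n$ are bounded, and*
$$\min_{d\in\{D,\hat D\}}|y(t)-\bar y^d(t)|\le C\epsilon,\qquad t\ge0. \tag{8}$$
*The same constants serve for all references $q+\kappa$ with $0\le\kappa\le1$.*

The proof is in Appendix A. For $\epsilon=0$, the lemma gives $y=\bar y^D$.

### 3.3 Result with safe delay-adaptive control

**Theorem 1.** *Under Assumptions 1–3, for arbitrary initial states, the following are equivalent.*

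1. *A safe controller exists.*
2. *Compatible commands exist.*
3. *There are $T_0,C_*,\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, decentralized controllers of the form in Sec. 3.2 ensure (1) for all delays and all perturbations of size $\epsilon$. The commands and all states other than the positions are bounded, and*
$$e^{-t}\le y_i(t)-y_{i-1}(t)\le e^{-t}+C_*\epsilon,\qquad t\ge T_0,\quad 1\le i\le N.$$

*Proof.* Lemma 1 gives 1 ⇒ 2, and taking $\epsilon=0$ gives 3 ⇒ 1. Assume 2.

Extend each $W_i$ by zero. By continuous dependence and compactness, there is $\eta>0$ such that existence, (4) and (5) hold with their time ranges enlarged by $4\eta$. This persists under small uniform changes of $W_i$. If $x_1\equiv0$ on $[0,\eta]$ for some vehicle, add a small nonzero constant to its command. Each $W_i$ then meets the requirements of Sec. 3.2.

Define
$$S_0(t)=\{s(t)\},\qquad S_i(t)=\{y_i^d(t):d\in I_i,\ t\le2d+4\eta\}.$$
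The nonempty sets among these are strictly ordered by their index. Call $(q_1,\dots,q_N)\in\mathbb R^N$ *admissible at $t$* if
$$S_0(t),\quad S_1(t)\cup\{q_1\},\quad\dots,\quad S_N(t)\cup\{q_N\}$$
are strictly ordered.

The admissible vectors form a convex set. It is nonempty: take $q_i\in S_i(t)$ when that set is nonempty, and place the other $q_i$ in order in the remaining gaps. The graphs of $S_1,\dots,S_N$ are compact, so a vector admissible at $t$ is admissible at nearby times. For large $t$ these sets are empty. A partition of unity therefore gives admissible functions $q_i(t)$, as smooth as $s$, with $q_i=s+ie^{-t}$ for $t\ge T_0$. We take $T_0>2\max_i\overline D_i+4\eta$.

Every plan (6) of vehicle $i$ lies in the convex hull of $S_i(t)\cup\{q_i(t)\}$. Hence the plans satisfy (1) for every delay vector, with a uniform positive margin on $[0,T_0]$.

Let $C$ be the largest of the constants in Lemma 2, and give vehicle $i$ the reference $q_i+2iC\epsilon$. On $[0,T_0]$, each output is within $(2N+1)C\epsilon$ of one of its original plans, so (1) holds for small $\epsilon$. For $t\ge T_0$, (8) gives the stated bounds with $C_*=4C$. ∎

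**Remark 1.** Once the commands $W_i$ and references $q_i$ are fixed, the followers exchange no data. A small perturbation of one vehicle does not affect the motion of any other.

## 4 Minimal Safe Spacing

### 4.1 Effective delays

For $t\ge0$, define the continuous nondecreasing maps
$$c_i(t)=\min\{t/2,(t-\underline D_i)_+\},\qquad \phi_i(t)=\max\{t,\ \overline D_i+c_i(t)\}.$$
The *effective delay* of the $k$-th follower is
$$H_k=\phi_1\circ\phi_2\circ\dots\circ\phi_k(0). \tag{9}$$
Always $H_k<2\max_{i\le k}\overline D_i$. If all delays are known, then $\phi_i(t)=\max\{t,D_i\}$ and $H_k=\max_{i\le k}D_i$.

For a common interval $I=[\underline D,\overline D]$ of width $\Delta=\overline D-\underline D$, we have
$$H_1=\overline D,\qquad H_{k+1}=\min\{H_k+\Delta,\ \overline D+H_k/2\}. \tag{10}$$
If $\Delta>0$, the sequence rises in steps of $\Delta$ until it is at least $2\underline D$. From then on, its distance to $2\overline D$ halves at each step. In particular, $H_k=(2-2^{1-k})\overline D$ when $\overline D\ge2\underline D$.

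### 4.2 Result for a cruising platoon

**Theorem 2.** *Under Assumptions 1–3, a cruising platoon has a safe controller if and only if*
$$G_k>\max_{0\le t\le H_k}s(t),\qquad k=1,\dots,N. \tag{11}$$
*In that case, statement 3 of Theorem 1 holds.*

*Proof.* The initial state is an equilibrium. Hence $y_i^d(t)=p_i(t-d)$, where $p_i$ does not depend on $d$ and equals $G_i$ on $(-\infty,0]$. By (3), every smooth function that equals $G_i$ on $(-\infty,0]$ can be realized as $p_i$. By Theorem 1, it suffices to decide when (4) and (5) can hold.

**1) Necessity.** Fix $k$. Put $\theta_{k+1}=0$ and $\theta_j=\phi_j(\theta_{j+1})$, so that $\theta_1=H_k$. Call $j\le k$ *active* if $\theta_j>\theta_{j+1}$. The index $k$ is active. For active $j$,
$$\theta_{j+1}<\theta_j=\overline D_j+c_j(\theta_{j+1})\le\overline D_j+\theta_{j+1}/2,$$
so both $\theta_{j+1}$ and $\theta_j$ are less than $2\overline D_j$. We claim that every active $j$ satisfies
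$$p_j(t-\overline D_j)\le G_k,\qquad t\le\theta_j. \tag{12}$$

For $j=k$ this holds because $\theta_k=\overline D_k$. Let $j<i$ be consecutive active indices, so that $\theta_{j+1}=\theta_i$, and assume (12) for $i$. We must show that $p_j(\tau)\le G_k$ for $\tau\le c_j(\theta_i)$.

For $\tau\le0$ this is $G_j\le G_k$. For $\tau>0$, put $d'=\max\{\tau,\underline D_j\}$ and $t=\tau+d'$. Then $d'\in I_j$, because $\tau\le\theta_i/2<\overline D_j$. Also $t\le2d'$ and $t\le\theta_i<2\overline D_i$. So (5) gives
$$p_j(\tau)<p_i(t-\overline D_i)\le G_k,$$
which proves the claim.

The smallest active index $j$ has $\theta_j=H_k<2\overline D_j$. By (4) and (12), $s(t)<G_k$ on $[0,H_k]$.

**2) Sufficiency.** Let $\bar s(t)=\max_{[0,t]}s$, $\Phi_0=\mathrm{id}$ and $\Phi_i=\phi_1\circ\dots\circ\phi_i$. Choose $\delta>0$ with $G_k>\bar s(H_k)+N\delta$ for all $k$, and define
$$p_i(\tau)=\max\big\{G_i,\ \bar s\big(\Phi_{i-1}(\tau_++\overline D_i)\big)+i\delta\big\}.$$
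Since $\Phi_{i-1}(\overline D_i)=H_i$, this continuous function equals $G_i$ on a neighborhood of $(-\infty,0]$.

For $d\in I_i$ we have $(t-d)_++\overline D_i\ge t$. Therefore
$$p_i(t-d)\ge\max\{G_i,\ \bar s(\Phi_{i-1}(t))+i\delta\}.$$
For $d'\in I_j$ and $t\le2d'$ we have $(t-d')_+\le c_j(t)$. Therefore
$$p_j(t-d')\le\max\{G_j,\ \bar s(\Phi_j(t))+j\delta\}.$$
For $j<i$ we have $\Phi_{i-1}\ge\Phi_j$, and always $\Phi_{i-1}\ge\mathrm{id}$. These bounds give (4) and (5). The inequalities are strict on compact sets, so they survive a fine mollification of the $p_i$. ∎

The necessity argument also shows that a vehicle inside a tight platoon can hardly move at first.

**Lemma 3.** *Let a cruising platoon have a common interval with $\Delta>0$, and let all delays equal $\overline D$. Under any safe controller,*
$$G_{i-j}\le y_i(t)\le G_{i+j},\qquad t\le H_{j+1},\quad j<i\le N-j.$$

*Proof.* By Lemma 1, (5) holds. Take $k=i+j$ in (12). All indices are active and $\theta_i=H_{j+1}$, which gives the upper bound. The proof of (12) used only (5), which is unchanged when we reverse both the order of the followers and the sign of their outputs. This gives the lower bound. ∎

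### 4.3 Result for an emergency stop

From now on the platoon is cruising and has a common interval. Let $V,a>0$. The leader brakes to a stop at rate $a$:
$$s_*(t)=\tfrac12at^2\quad(0\le t\le V/a),\qquad s_*(t)=Vt-\frac{V^2}{2a}\quad(t\ge V/a).$$
The *excess length* of a safe design is
$$\Lambda=\sup\big\{y_N(t)-s(t):\ t\ge0,\ (D_1,\dots,D_N)\in I^N\big\}.$$
Let $\Lambda_N$ be its infimum for $s=s_*$, over all initial gaps and all safe controllers that keep $|\ddot y_i|\le a$.

**Theorem 3.** *Under Assumptions 1 and 2, with exact measurements, the following hold.*

1. *If $\Delta=0$, then $\Lambda_N=V\overline D$.*
2. *If $\Delta>0$, there is $C=C(V,a,\underline D,\overline D)$ such that, for all $N\ge2$,*
$$2V\overline D-C\sqrt{\frac{\log N}{N}}\le\Lambda_N\le2V\overline D.$$
3. *The bound $2V\overline D$ is approached by decentralized controllers that use only the past of $s$. They are safe, with the same bounds on length and acceleration, for every $C^1$ leader with $s=0$ for $t\le0$, $0\le\dot s\le V$, and $\dot s$ Lipschitz with constant $a$.*

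*Proof.* **1) Upper bounds.** Let $\eta>0$, and let $\rho$ be a smooth probability density supported in $[0,\eta]$. Put
$$\ell=2\overline D+4\eta,\qquad q=\rho*s(\cdot-\ell),\qquad g=V\eta/N,\qquad G_i=V(\ell+\eta)+ig.$$
Then $0\le s-q\le V(\ell+\eta)$ and $|\ddot q|\le a$. Every derivative of $q$ of positive order is bounded.

Choose $\beta_0>0$ with $\beta_0\rho<g$ and $\beta_0|\ddot\rho|\le a$. Let $W_i$ produce the small probing motion $p_i=G_i+\beta_0\rho$, and use the reference $G_i+q$. By Lemma 2 with $\epsilon=0$,
$$y_i(t)=G_i+\beta_0\rho(t-D_i)+q(t).$$
The probe ends before $q$ starts, so $|\ddot y_i|\le a$. These outputs satisfy (1), and $\Lambda\le G_N+g\le V(2\overline D+7\eta)$. The command at time $t$ uses $q$ only up to $t+\overline D$, and hence uses only past values of $s$. Letting $\eta\to0$ proves statement 3 and the upper bound in statement 2.

If $\Delta=0$, take $\ell=\overline D$, omit the probe, and produce $y_i=G_i+q$ directly from (3). This gives $\Lambda_N\le V\overline D$.

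**2) Lower bounds.** Let all delays equal $\overline D$. Suppose that $|y_i(t)-G_i|\le\beta$ for all $t\le H$, where $y_i=G_i$ for negative times. For every $\theta>0$, Taylor's formula on $[H-\theta,H]$ gives $\dot y_i(H)\le2\beta/\theta+a\theta/2$. Hence $\dot y_i(H)\le2\sqrt{a\beta}$. At time $H+V/a$, safety then requires
$$VH+\frac{V^2}{2a}<G_i+\beta+2V\sqrt{\beta/a}+\frac{V^2}{2a}.$$
Thus
$$\Lambda\ge G_i>VH-\beta-2V\sqrt{\beta/a}. \tag{13}$$
Taking $H=\overline D$ and $\beta=0$ completes statement 1.

Now let $\Delta>0$. We may assume that $\Lambda\le3V\overline D$ and that $N$ is large. By (10), some $j=O(\log N)$ satisfies $H_{j+1}\ge2\overline D-\overline D/N$. Form $\lfloor N/(2j+1)\rfloor$ disjoint blocks of $2j+1$ consecutive followers. One block, with middle vehicle $i$, has
$$\beta:=G_{i+j}-G_{i-j}=O(\log N/N).$$
By Lemma 3, (13) applies with $H=H_{j+1}$. This is the lower bound in statement 2. ∎

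**Remark 2.** Without feedback, the excess length grows at least linearly. If the commands are fixed in advance, safety forces $p_i(\tau)>p_{i-1}(\tau+\Delta)$ and $p_1(\tau)>s(\tau+\overline D)$ for all $\tau\ge0$. Hence
$$G_N>s_*\big(\overline D+(N-1)\Delta\big).$$

## 5 Comparison with Linear Time-Invariant Control

### 5.1 Controller class

In this section the functions $\psi_k,\varphi_k$ are linear, $\Delta>0$, and $s=s_*$. Stack the states of all followers into $\mathbf Y$ and the commands into $\mathbf U$. An *LTI controller* has the form
$$\mathbf U=\mathbf U_0+K*(\mathbf Y-\mathbf Y(0)). \tag{14}$$
Here $\mathbf U_0$ is any exponentially bounded signal, which may depend on the entire maneuver. The kernel $K$ is a matrix of exponentially bounded measures on $[0,\infty)$. We require its transform to extend meromorphically to a neighborhood of $\{\operatorname{Re}z\ge0\}$, and to be bounded in that half-plane for large $|z|$.

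This class contains all proper finite-dimensional compensators and linear predictors built on nominal delays. Feedback of the actuator states can be absorbed into $\mathbf U_0$ and $K$. No restriction is placed on gain, order or communication, and all of them may depend on $N$.

### 5.2 Result with linear time-invariant control

**Theorem 4.** *Consider cruising linear vehicles satisfying Assumptions 1 and 2, with a common interval of width $\Delta>0$ and leader $s_*$.*

1. *Every safe LTI controller, with any initial gaps and without any acceleration limit, has*
$$\Lambda\ge\big(160^{-2}-o(1)\big)V\Delta\log^2N.$$
*The $o(1)$ term depends only on $N$, $V/a$, $\underline D$ and $\overline D$.*
2. *Suppose every vehicle has order at most $r$ and all its poles lie at the origin or in the open left half-plane. Put $k=\max\{r,\lceil\log_2N\rceil\}$. For suitable initial gaps, there are safe, internally stabilizing, decentralized, finite-dimensional LTI controllers with*
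$$\Lambda\le4ek(k+8e)V\overline D.$$
*For large $N$ they also keep $|\ddot y_i|\le a$.*

The lower bound rests on a conflict. Each vehicle must be sensitive to its own delay. Yet in a short platoon many vehicles move almost identically, and under linear control one trajectory cannot be sensitive to many delays. Two lemmas establish the first half of this conflict.

**Lemma 4.** *Let $L$ be meromorphic near $\{\operatorname{Re}z\ge0\}$, with $L=O(|z|^{-2})$ at infinity in that half-plane. Suppose $1+L(z)e^{-zd}\ne0$ for all $\operatorname{Re}z>0$ and $d\in I$. Then, for every $\sigma>0$,*
$$\int_{\mathbb R}\log^+|L(\sigma+\jmath\omega)|\,\mathrm d\omega\le\frac{2\pi^3}{3\Delta}.$$

The proof is in Appendix B.

Fix a safe LTI controller with $\Lambda<\infty$, and set
$$T=\Lambda/V+V/a+\overline D,\qquad\sigma=\frac1{4T}.$$
Let the delays be independent and uniform on $I$. Write $E_i$ for averaging over $D_i$, and define
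$$\|f\|^2=\mathbb E\int_0^\infty e^{-2\sigma t}f(t)^2\,\mathrm dt.$$

Put $v_i=b_ix_{i1}$ and $w_i(t)=v_i(t-D_i)$. Then (2) and (14) give
$$v=f_0-A*w, \tag{15}$$
where $f_0$ and $A$ vanish for negative times and do not depend on the delays. The actuator and the plant are both strictly proper. Hence $\hat A=O(|z|^{-2})$ at infinity in the closed right half-plane.

**Lemma 5.** *Every follower satisfies*
$$\|(1-E_i)y_i\|^2\ge\frac{V^2T\Delta^2}{12\pi}\,e^{-80\sqrt{T/\Delta}}.$$

*Proof.* Fix the other delays, and let $u_d=y_i-G_i$ when $D_i=d$. Both $y_i-s_*$ and $G_i$ lie in $(0,\Lambda]$. Thus
$$|u_d(t)-Vt|\le VT, \tag{16}$$
and $\hat u_d$ is analytic for $\operatorname{Re}z>0$.

Eliminate the other vehicles from the transform of (15). This gives a scalar loop $L$, meromorphic near the closed right half-plane and $O(|z|^{-2})$ at infinity there, such that
$$Q:=\hat u_d\,(e^{zd}+L) \tag{17}$$
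does not depend on $d$. This holds first for large $\operatorname{Re}z$, and then for $\operatorname{Re}z>0$ by continuation. By (16), $Q\not\equiv0$.

Suppose $e^{zd}+L$ vanished at a point $z_0$ with $\operatorname{Re}z_0>0$. By Hurwitz's theorem, as $d'\to d$ in $I\setminus\{d\}$, the function $e^{zd'}+L$ would have zeros tending to $z_0$. They differ from $z_0$, because $|e^{z_0d'}|\ne|e^{z_0d}|$. By (17) they are zeros of $Q$, which is impossible. So Lemma 4 applies to $L$.

Put $B=\sigma^2\hat u_d/V$. By (16), $|B|\le5/4$ on $\operatorname{Re}z\ge\sigma$, and $|B(2\sigma)|\ge1/8$. Poisson's inequality for bounded analytic functions gives
$$\frac1\pi\int_{\mathbb R}\frac{\sigma}{\sigma^2+\omega^2}\log\frac{5}{4|B(\sigma+\jmath\omega)|}\,\mathrm d\omega\le\log10,$$
and the integrand is nonnegative.

Let $\Omega=(T\Delta)^{-1/2}$. Since $T\ge\Delta$, we have $\Omega\ge1/T>\sigma$. On the segment $z=\sigma+\jmath\omega$, $|\omega|\le\Omega$, we obtain two estimates:

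- The mean of $\log(1/|B|)$ is at most $\pi(\log10)\Omega/\sigma\le29\sqrt{T/\Delta}$.
- By Lemma 4, the mean of $\log^+|L|$ is at most $\pi^3/(3\Delta\Omega)\le11\sqrt{T/\Delta}$.

For $d<d'$, (17) gives
$$\hat u_d-\hat u_{d'}=\hat u_d\,\frac{1-e^{-z(d'-d)}}{1+Le^{-zd'}}.$$
On the segment, the numerator of the fraction has modulus at least $\sigma(d'-d)/2$. Hence
$$|\hat u_d-\hat u_{d'}|\ge VT(d'-d)\,\frac{|B|}{\max\{1,|L|\}}.$$
Plancherel's theorem, Jensen's inequality and $\Omega T\ge1$ now yield
$$\int_0^\infty e^{-2\sigma t}(u_d-u_{d'})^2\,\mathrm dt\ge\frac{V^2T(d'-d)^2}{\pi}\,e^{-80\sqrt{T/\Delta}}.$$
The variance in $D_i$ is half the mean squared difference of two independent copies, and $\mathbb E(d'-d)^2=\Delta^2/6$. Averaging also over the other delays proves the lemma. ∎

*Proof of Theorem 4.* **1)** Iterate (15). The output $y_j(t)$ is $G_j$ plus a sum of terms of the form
$$f(t-D_{i_1}-\dots-D_{i_\ell}),$$
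where each $f$ vanishes for negative arguments and is independent of the delays. Only terms with $\ell\le t/\underline D$ contribute. So $y_j(t)$ is a finite sum of functions, each depending on at most $t/\underline D$ delays.

We use the Hoeffding–Efron–Stein decomposition [20]. A square-integrable function of independent variables is an orthogonal sum $\sum_Sf_S$ over sets $S$ of indices. Here $E_if_S=0$ for $i\in S$, and $E_if_S=f_S$ otherwise. For $y_j(t)$, all components with $|S|>t/\underline D$ vanish. Since $0<y_j-s_*\le\Lambda$,
$$\sum_i\mathbb E\big[((1-E_i)y_j(t))^2\big]=\sum_S|S|\,\mathbb E f_S^2\le\frac t{\underline D}\operatorname{Var}y_j(t)\le\frac{t\Lambda^2}{\underline D}.$$
Integrating with the weight $e^{-2\sigma t}$ gives
$$\sum_i\|(1-E_i)y_j\|^2\le4T^2\Lambda^2/\underline D. \tag{18}$$

Let $M=\lfloor\sqrt N\rfloor$, and form $M$ disjoint blocks of $M$ consecutive followers. The *width* of a block is its last output minus its first. By (1), the widths are nonnegative and sum to at most $\Lambda$, so their squares sum to at most $\Lambda^2$. Some block therefore has a width of squared norm at most $2T\Lambda^2/M$.

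Let $j$ be the first vehicle of that block. By (18), some $i$ in the block satisfies
$$\|(1-E_i)y_j\|^2\le\frac{4T^2\Lambda^2}{\underline DM}.$$
The operator $1-E_i$ is an orthogonal projection. Using also $\Lambda\le VT$ and $T\ge\underline D$, we get
$$\|(1-E_i)y_i\|^2\le2\|(1-E_i)y_j\|^2+2\|y_i-y_j\|^2\le\frac{12V^2T^4}{\underline DM}.$$
Comparison with Lemma 5 gives
$$\lfloor\sqrt N\rfloor\le\frac{144\pi T^3}{\underline D\Delta^2}\,e^{80\sqrt{T/\Delta}}.$$
Hence $T\ge(160^{-2}-o(1))\Delta\log^2N$, which proves statement 1.

**2)** The transfer function of vehicle $i$ is $P_i(z)e^{-zD_i}$, where $P_i$ is a nonzero constant divided by a polynomial of degree at most $r$. Define
$$\gamma=\frac1{2ek\overline D},\qquad R=\frac1{(1+z/\gamma)\big(1+z/(rk\gamma)\big)^{r-1}},\qquad S=(1-R)^k.$$
For $\operatorname{Re}z\ge0$ we have $|R|\le\gamma/|z|$. Also
$$1-R=\frac z{z+\gamma}+\frac\gamma{z+\gamma}\Big(1-\big(1+z/(rk\gamma)\big)^{1-r}\Big),$$
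so $|1-R|\le(1+1/k)|z|/|z+\gamma|$. It follows that
$$|S|\le e\Big|\frac z{z+\gamma}\Big|^k,\qquad|1-S|\le\frac{ek\gamma}{|z|},\qquad|(1-S)(1-e^{-zd})|\le\frac12\quad(d\in I).$$

Let $\hat q=(1+2z/\gamma)^{-k}\hat s_*$. This filter is convolution with a probability density of mean $2k/\gamma$, so $0\le s_*-q\le2kV/\gamma$. Vehicle $i$ applies the proper compensator $K_i=(1-S)/(SP_i)$ to the error $\varepsilon_i=G_i+q-y_i$. With delay $d$, the sensitivity is
$$S_d=\frac{S}{1-(1-S)(1-e^{-zd})},\qquad|S_d|\le2e\Big|\frac z{z+\gamma}\Big|^k.$$
Since $k\ge r$, the functions $S_d$, $P_iS_d$ and $K_iS_d$ are bounded and analytic in the right half-plane. So the loop is internally stable.

We have $\hat\varepsilon_i=S_d\hat q$, $|\hat s_*|\le V/|z|^2$, and $|z|\le(\gamma/2)|1+2z/\gamma|$. Therefore
$$|\hat\varepsilon_i|\le\frac{8eV2^{-k}}{|z+\gamma|^2},\qquad\sup_t|\varepsilon_i(t)|\le\mu:=\frac{4eV2^{-k}}\gamma.$$
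The choice $G_i=2kV/\gamma+3i\mu$ ensures (1). Since $2^k\ge N$,
$$\Lambda\le2kV/\gamma+4N\mu\le4ek(k+8e)V\overline D.$$

The same estimates give $|z^2\hat\varepsilon_i|\le2eV2^{-k}\gamma^2/|z+\gamma|^2$, so $|\ddot\varepsilon_i|\le eV2^{-k}\gamma$. The filter density is at most $\gamma/2$, so $|\ddot q|\le V\gamma/2$. Both bounds tend to zero as $N\to\infty$. ∎

## 6 Application in Safe Vehicle Platooning

The electric vehicles of [1] obey
$$M_v\ddot l=x(t-D)-f_1\dot l-f_2\dot l^2,$$
where the motor force $x$ has first-order dynamics with a quadratic nonlinearity. Subtract the cruising motion and the constant force and voltage that sustain it. The result has the form (2), with $n=2$, $m=1$ and $b=-1/M_v$, and it satisfies Assumption 2. Theorem 1, with $V=0$, also covers the start used in [1], with unequal speeds and zero force history.

The delay bounds in [1] are $0.2$ s and $4$ s. For a cruising platoon, the table lists the horizon over which the leader's displacement must fit into the first $k$ spare gaps. The last row is the necessary horizon from Remark 2.

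| $k$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Delays known and equal to 4 s | 4 | 4 | 4 | 4 | 4 |
| Delays unknown, optimal control | 4 | 6 | 7 | 7.5 | 8 |
| Delays unknown, no feedback | 4 | 7.8 | 11.6 | 15.4 | $\infty$ |

Formula (9) also shows that the order of the vehicles matters. Suppose one follower has a known delay $\overline D$, and another has an unknown delay in $[\overline D/2,\overline D]$. Then $H_2=\overline D$ if the uncertain vehicle is last, and $H_2=3\overline D/2$ if it is first.

These limits do not conflict with [1], where the transport-state sensor reveals the delay before the vehicle responds.

## 7 Conclusion and Future Work

For constant unknown delays and no transport-state sensor, we have found the exact safe gaps of a cruising platoon with unrestricted commands and a known smooth leader trajectory. In an emergency stop with exact measurements and a common delay interval, any positive uncertainty asymptotically doubles the excess length that a long platoon needs. Adaptive control attains this bounded length. For linear vehicles, LTI control needs order at least $\log^2N$.

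Three questions remain open. The constants in Theorem 4 are far apart, so the separation is asymptotic and says little about short platoons. Under noise our design keeps a margin in every gap, and we have not determined the best joint dependence on the noise level and $N$. Delays that vary in time are not covered.

## Appendix A: Proof of Lemma 2

Constants in $O(\cdot)$ may depend on $h$. They do not depend on $\epsilon$, the delay, the time or $\kappa$.

### A.1 Identification

The responses to $W$ stay in a compact set for $d\in I$ and $t\le2d+4\eta$. By Gronwall's inequality, small perturbations change them by $O(\epsilon)$. Choose $C_0$ so that the samples of the perturbed response are within $C_0\epsilon$ of $y^D$.

We claim that there is $c>0$ such that, for all small $h$ and all $d<d'$ in $I$,
$$\max_{t_k\le d+\eta}|y^d(t_k)-y^{d'}(t_k)|\ge c(d'-d). \tag{A.1}$$
Otherwise there are $h_\nu\to0$ and $d_\nu<d'_\nu$ for which the left side is $o(d'_\nu-d_\nu)$. We may assume that $d_\nu\to d$ and $d'_\nu\to d'$.

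Let $v=bx_1$, extended by zero to negative times. It has bounded variation. Choose $t_*\in(d,d+\eta)$ with $v\not\equiv0$ on $[0,t_*-d)$, and put
$$Z^\nu=\frac{Y^{d_\nu}-Y^{d'_\nu}}{d'_\nu-d_\nu},\qquad Z^\nu_{n+1}=\frac{v(\cdot-d_\nu)-v(\cdot-d'_\nu)}{d'_\nu-d_\nu}.$$
Then $Z^\nu(0)=0$, the functions $Z^\nu_{n+1}$ are bounded in $L^1(0,t_*)$, and
$$\dot Z_k^\nu=Z_{k+1}^\nu+O\big(|Z_1^\nu|+\dots+|Z_k^\nu|\big),\qquad k\le n. \tag{A.2}$$
By Gronwall's inequality, $Z^\nu$ is uniformly bounded and of uniformly bounded variation on $[0,t_*]$. By Helly's theorem, a subsequence converges in $L^1$ to some $Z$.

The values of $Z_1^\nu$ tend to zero uniformly on grids whose mesh tends to zero. Together with the variation bound, this gives $Z_1=0$. Passing to the limit in (A.2) gives successively $Z_2=\dots=Z_n=0$, and finally $Z^\nu_{n+1}\to0$ in distributions.

If $d=d'$, this says that $v$ is constant on $(-d,t_*-d)$. If $d<d'$, it says that $v(\tau)=v(\tau-d'+d)$ almost everywhere on that interval. Since $v$ vanishes for negative times, both cases force $v=0$ on $[0,t_*-d)$. This contradiction proves (A.1).

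Take $rh\le\eta$. The true delay is consistent at the first sampling time at or after $D+2\eta$, unless identification has already ended. So $t_f\le D+3\eta$. Minimality of $t_f$ also gives
$$\hat D+2\eta\le t_f\le\hat D+3\eta.$$
Both $y^D$ and $y^{\hat D}$ fit the samples up to time $\min\{D,\hat D\}+\eta$. Thus (A.1) yields $|\hat D-D|\le2C_0\epsilon/c$, which we may assume is at most $\eta$.

The unperturbed initial value $\zeta(0)$ depends smoothly on the delay. Gronwall's inequality therefore gives
$$\zeta(t_f)-J\bar p(t_f)=O(\epsilon). \tag{A.3}$$

### A.2 Estimation

The jets of all the functions $\bar y^d(\cdot+d)$ on $[0,\infty)$ lie in a set $\mathbb R\times\mathcal B$, where $\mathcal B$ is a closed ball. Let $\mathcal R$ be the closed unit neighborhood of this set. On $\mathcal R$, the function $F$ is Lipschitz and the coordinate change has a bounded Jacobian, because neither $F$ nor that Jacobian depends on the position. While $\zeta\in\mathcal R$, disturbances therefore enter the equation for $\zeta$ as additive terms $O(\epsilon)$, and $\dot p$ is bounded. Modify $F$ outside $\mathcal R$ so that it has a global Lipschitz constant $L_F$ for the $\ell^1$ norm.

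Let $\delta$ be the difference of two solutions of (3) with the same command, on an interval spanned by $r$ nodes of spacing $h$. Subtract from $\delta$ its interpolating polynomial of degree less than $r$. By Rolle's theorem, each derivative of the remainder of order less than $r$ has a zero in the interval. If $rh\le1$, each is thus bounded by $rh\|\delta^{(r)}\|_\infty$.

With $\mathcal E=\sum_{j<r}\|\delta^{(j)}\|_\infty$, we have $\|\delta^{(r)}\|_\infty\le L_F\mathcal E$. Hence
$$\mathcal E\le C_h\max_{\text{nodes}}|\delta|+r^2hL_F\,\mathcal E.$$
For $r^2hL_F\le1/2$, this gives
$$\mathcal E\le2C_h\max_{\text{nodes}}|\delta|. \tag{A.4}$$
In particular, the misfit in Sec. 3.2 is coercive and has a minimizer.

Suppose $\zeta$ has stayed in $\mathcal R$ up to $t_k\ge t_f$. The times $t_{k-j}-\hat D$ and $t_{k-j}-D$ are nonnegative for $j<r$, and
$$y(t_{k-j})=p(t_{k-j}-D)=p(t_{k-j}-\hat D)+O(\epsilon).$$
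The unperturbed solution starting from the true jet at the first node therefore has misfit $O(\epsilon)$, and so does the minimizer. By (A.4) and Gronwall's inequality over a time of at most $\overline D+\eta$,
$$|\hat\zeta_k-\zeta(t_k)|\le C_1\epsilon. \tag{A.5}$$
The constant $C_1$ does not depend on $k$ or on earlier tracking errors.

### A.3 Tracking

Under (7), $J(\bar p+\vartheta_k)$ is the unperturbed solution starting from $\hat\zeta_k$. By (A.5), as long as both trajectories remain in $\mathcal R$,
$$|\zeta-J(\bar p+\vartheta_k)|\le C_2\epsilon\quad\text{on }[t_k,t_{k+1}],$$
where $C_2$ is again independent of earlier errors.

At $t_{k+1}$ the correction has zero jet, so $|\zeta-J\bar p|\le C_2\epsilon$ there. Together with (A.3) and (A.5), this bounds every $\vartheta_k$ and its derivatives by $O(\epsilon)$ on its interval. For small $\epsilon$, induction on $k$ shows that neither trajectory leaves $\mathcal R$, and that $\zeta-J\bar p=O(\epsilon)$ on $[t_f,\infty)$. The stated boundedness follows.

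For $t\le t_f+D$, the output is within $O(\epsilon)$ of $y^D(t)=\bar y^D(t)$. For later times,
$$y(t)=\bar y^{\hat D}(t-D+\hat D)+O(\epsilon)=\bar y^{\hat D}(t)+O(\epsilon),$$
because the plans are uniformly Lipschitz in time. This proves (8). ∎

## Appendix B: Proof of Lemma 4

Let $\lambda$ range over the finitely many poles of $L$ in the open right half-plane, with multiplicity, and put $\Sigma=\sum_\lambda\operatorname{Re}\lambda$. We use Bode's sensitivity integral for loops with delay [19]. Under the hypotheses of the lemma, it states that
$$\int_{\mathbb R}\log|1+L(\jmath\omega)e^{-\jmath\omega d}|\,\mathrm d\omega=-2\pi\Sigma,\qquad d\in I. \tag{B.1}$$
Zeros or poles on the imaginary axis cause only integrable logarithmic singularities, and indentations around them contribute nothing.

Let $\varrho$ be the symmetric triangular probability density on $I$. Its Fourier transform has modulus
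$$\Gamma(\omega)=\Big(\frac{\sin(\omega\Delta/4)}{\omega\Delta/4}\Big)^2,\qquad\int_{\mathbb R}\Gamma=\frac{4\pi}\Delta.$$

For $w\in\mathbb C$, put $\tilde w=w$ if $|w|\le1$ and $\tilde w=1/\bar w$ otherwise. Then
$$\log|1+we^{-\jmath\theta}|=\log^+|w|+\operatorname{Re}\sum_{k\ge1}\frac{(-1)^{k+1}}k\,\tilde w^ke^{-\jmath k\theta},$$
with local $L^2$ convergence in $\theta$. Since $|\tilde w|\le1$, for $\omega\ne0$ we obtain
$$\int_I\varrho(d)\log|1+we^{-\jmath\omega d}|\,\mathrm dd\ge\log^+|w|-\sum_{k\ge1}\frac{\Gamma(k\omega)}k.$$
Take $w=L(\jmath\omega)$, integrate over $\omega$, and use (B.1). The order of integration may be exchanged because the integrand is bounded above by $\varrho(d)\log(1+|L(\jmath\omega)|)$, which is integrable. This gives
$$\int_{\mathbb R}\log^+|L(\jmath\omega)|\,\mathrm d\omega+2\pi\Sigma\le\frac{4\pi}\Delta\sum_{k\ge1}\frac1{k^2}=\frac{2\pi^3}{3\Delta}. \tag{B.2}$$

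In the open right half-plane, the Poisson–Jensen inequality bounds $\log^+|L(z)|$ by the Poisson integral of $\log^+|L(\jmath\omega)|$ plus
$$\sum_\lambda\log\Big|\frac{z+\bar\lambda}{z-\lambda}\Big|.$$
Integrate along $\operatorname{Re}z=\sigma$. The Poisson term contributes the integral in (B.2). Each pole contributes $2\pi\min\{\sigma,\operatorname{Re}\lambda\}\le2\pi\operatorname{Re}\lambda$. The total is at most the left side of (B.2). ∎
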